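# Multi-label Learning with Missing Labels: A Computational Threshold at Logarithmically Many Labels per Instance

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank models promise to learn $L$ labels over $d$ features from about $d+L$ observed labels instead of $dL$. Known guarantees of this kind for classification either (a) need a margin or a well-behaved feature distribution, or (b) come without an efficient algorithm. In this paper we remove both restrictions, in the model where each training point reveals $s$ random labels. For fixed rank and accuracy, once $s$ is logarithmic in the problem size, our polynomial time algorithm learns every low-rank linear classifier, under every feature distribution and with no margin, from the optimal number $O(d+L/s)$ of points. We then give evidence that the logarithm is necessary. For $L=d$, rank five and $s\le c\log d$, statistical query algorithms and low-degree tests need $d^{7/6-\delta}$ points, although $O(d)$ points suffice statistically even for $s=1$.

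## 1 Introduction

In multi-label classification one predicts $L$ binary labels from a feature vector $x\in\mathbb R^d$. When $L$ is large, only a few labels of each training point can be annotated. Binary Relevance (BR), which fits one halfspace per label, then needs on the order of $dL$ annotations. In return, it works for every feature distribution, needs no margin, and runs in polynomial time by linear programming.

Yu, Jain, Kar and Dhillon [19] proposed to tie the labels together through a predictor $Z\in\mathbb R^{d\times L}$ of rank $k$, and introduced a model in which each point reveals $s$ random labels. Such a predictor has only $k(d+L)$ parameters. Their algorithm, however, is not guaranteed to solve the rank-constrained problem, and their analysis replaces the rank by the trace norm. For classification, the required trace norm grows with the inverse margin. This leaves a basic question: *can the saving promised by low rank be obtained in polynomial time, in the generality in which BR works?*

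A natural plan is to complete the label matrix and then run BR. But completion makes mistakes, and learning a halfspace from data with even a small constant fraction of mistakes is believed to be intractable [7]. Linear programming needs imputed labels that are *exactly* separable.

In this paper we show that the answer depends on $s$. For fixed rank and accuracy, logarithmically many labels per point allow us to certify exact separability of imputed labels, even when some of them are wrong. This gives a polynomial time algorithm that reaches Hamming loss $\epsilon$ from
$$n=O\Big(\frac{d+kL/s}{\epsilon}\log\frac k\epsilon\Big)$$
points (Theorem 2). Up to the factor $\log(k/\epsilon)$, no algorithm does better, whatever its running time.

With fewer labels per point the situation changes. For $L=d$ and $s\le c\log d$, we construct noiseless rank-five problems on which statistical query algorithms and low-degree tests need polynomially more data (Theorem 4). In this sense, $O(d\log d)$ annotations placed $C\log d$ to a point are more useful than $d^{1.1}$ annotations placed $c\log d$ to a point.

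**Related Work.** Counting sign patterns shows that $O(k(d+L))$ annotations suffice for constant error if computation is free. See Srebro et al. [17] for matrices, and Aliakbarpour et al. [1] for halfspaces with a shared representation. The latter work is the closest to ours in its assumptions. It also uses Kirchberger's theorem, but its guarantees are statistical.

Known efficient methods make further assumptions. Jain and Dhillon [14] treat real-valued labels under incoherence, and one-bit matrix completion [8] bounds the entries relative to the noise. Balcan et al. [3] assume log-concave features and let the learner decide how often to sample each task. Cai et al. [6] estimate a shared subspace under signal strength conditions. For $s=1$, the method of Qiu et al. [16] uses $O(k^{1.5}dL/\epsilon)$ labels. Several answers per point are also used in crowdsourcing [2], where they are noisy versions of a single target. We know of no earlier polynomial time learner for arbitrary features and margins that uses nearly $d+L$ annotations, and of no earlier computational threshold in $s$.

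We borrow several tools. Our use of Grothendieck's inequality follows Guédon and Vershynin [11]. The lower bound uses the hidden subspace construction of Diakonikolas et al. [9] and the moment approach of Brennan et al. [5]. Its use of polynomial extrapolation is akin to that of Wu and Yang [18].

**Paper Organization.** Section 2 sets up the problem and Section 3 describes the algorithm. Section 4 states the upper and lower bounds, and Section 5 concludes. The two main proofs are in Appendices A and B.

## 2 Problem Formulation

A *rank-$k$ problem* consists of a distribution $\mathcal D$ on $\mathbb R^d$ and a matrix $Z=WH^\top$, where $W\in\mathbb R^{d\times k}$ and $H\in\mathbb R^{L\times k}$ has rows $h_j$. The $j$th label of $x$ is
$$f_j(x)=\operatorname{sign}\langle h_j,W^\top x\rangle\in\{\pm1\}.$$
We assume only that these inner products are almost surely nonzero. For other predictors we put $\operatorname{sign}0=1$.

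The learner receives independent points $x_1,\dots,x_n\sim\mathcal D$. For each point $i$ it receives $s$ independent *observations* $(i,j,y)$. Here $j$ is uniform in $[L]$, and $y$ is $f_j(x_i)$ flipped with a known probability $\zeta\in[0,1/4]$. Our lower bounds use $\zeta=0$. The Hamming loss of a predictor $\hat f$ is
$$\mathcal L(\hat f)=\frac1L\sum_{j=1}^L\Pr_{x\sim\mathcal D}\big[\hat f_j(x)\ne f_j(x)\big].$$

We write $F_{ij}=f_j(x_i)$ for the true label matrix, and $\mathbb E_j$, $\Pr_j$ for averages over a uniform label. The letter $C$ denotes absolute constants that may change between occurrences. Running times refer to rational features.

### 2.1 Special Case: Nearly Identical Labels

Our certificate of separability is a form of Kirchberger's theorem [15]. It involves only the label matrix.

**Claim 1.** *Let $S\subseteq[n]\times\{\pm1\}$. Suppose that for any $(i_0,\sigma_0),\dots,(i_k,\sigma_k)\in S$, not necessarily distinct, some label $j$ has $F_{i_tj}=\sigma_t$ for all $t$. Then there is $h\in\mathbb R^k$ with $\sigma\langle Wh,x_i\rangle>0$ for all $(i,\sigma)\in S$.*

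*Proof.* Otherwise the origin lies in the convex hull of the vectors $\sigma W^\top x_i\in\mathbb R^k$. By Carathéodory's theorem it lies in the convex hull of $k+1$ of them. But some $h_j$ has positive inner product with all $k+1$, a contradiction. ∎

Suppose that on most points nearly all labels agree. Keep the points on which more than a $k/(k+1)$ fraction of the labels agree, and give each its majority sign. By a union bound and Claim 1, this data set is linearly separable.

With $s$ logarithmic in $n$, we can reject *every* point that violates this condition while keeping most points. With smaller $s$, some points with divided labels will look unanimous. The algorithm extends the first observation to arbitrary label sets, and the lower bound exploits the second.

## 3 Algorithms

Given $k$ and $\epsilon\in(0,1/2)$, set
$$T=\Big\lceil\frac{(k+1)^3}{\epsilon}\Big\rceil,\quad r=(2T+2)^{-(k+3)},\quad \beta=r^{2k+1},\quad \tau=15(k+1)r,\quad b=\Big\lfloor\frac{s}{2k+10}\Big\rfloor .$$
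Split the observations of each point into batches $1,\dots,k+5$ of size $b$, and a last batch of size at least $s/2$.

For an observed value $y$ put $\tilde y=y/(1-2\zeta)\in[-2,2]$. Let $F^{(t)}_{ij}$ be $L/b$ times the sum of $\tilde y$ over the observations of entry $(i,j)$ in batch $t$. Given the points, the matrices $F^{(t)}$ are independent and have mean $F$.

### 3.1 Grouping the Points

1. Let $\tilde K$ be the Frobenius projection of $\hat K=F^{(1)}F^{(2)\top}/L$ onto the positive semidefinite matrices with unit diagonal. Put $\tilde\rho(a,i)=(1-\tilde K_{ai})/2$ and $N_a=\{i:\tilde\rho(a,i)\le2r\}$. Call $a\in[n]$ a *center* if $|N_a|\ge\beta n/2$.

2. For each center $a$, let $v_a(j)=|N_a|^{-1}\sum_{i\in N_a}F^{(3)}_{ij}$, and let $\bar v_a(j)$ be this value clipped at $\pm64/(\beta r)^2$. Define $\hat\Delta(i,a)$ by letting $1-2\hat\Delta(i,a)$ be the average of $\tilde y\,\bar v_a(j)$ over the observations $(i,j,y)$ of point $i$ in batch 4. Put $O_a=\{i:\hat\Delta(i,a)\le6r\}$.

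3. While some $O_a$ contains at least $\lceil\beta n\rceil$ ungrouped points, form a group from exactly that many. Call the groups $G_1,\dots,G_Q$, so that $Q\le1/\beta$.

### 3.2 Certifying Separability

A *signed group* is a pair $(g,\sigma)\in[Q]\times\{\pm1\}$. A *list* is a sequence $(g_t,\sigma_t)_{t=0}^k$ of signed groups, with repetitions allowed.

4. For every list compute $\hat\varphi=\mathbb E_j\prod_{t=0}^k\hat e_t(j)$, where
$$\hat e_t(j)=\frac{L}{b|G_{g_t}|}\sum\frac{1+\sigma_t\tilde y}{2}$$
and the sum is over the observations of label $j$ on points of $G_{g_t}$ in batch $5+t$. Call the list *supported* if $\hat\varphi>\tau$.

A set of signed groups is *admissible* if every list formed from it is supported. We identify a labeling of $U\subseteq[Q]$ with its set of signed groups, and write $\mathcal A(U)\subseteq\{\pm1\}^U$ for the admissible labelings. Subsets of admissible sets are admissible, so $\mathcal A(U)$ can be enumerated by adding one group at a time.

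### 3.3 Fitting the Classifiers

We use the following result of Haussler, Littlestone and Warmuth [13]. If a set of sign vectors has VC dimension at most $k$, then the graph joining vectors that differ in one coordinate has an orientation with all out-degrees at most $k$. Such an orientation can be found by a maximum flow computation. We orient $\mathcal A(V)$ in this way, by a deterministic rule that depends only on the set $V$ and on $\mathcal A(V)$.

5. Draw $T$ independent uniform elements of $[Q]$, and let $U$ be their set. Extend each $\pi\in\mathcal A(U)$ to $\bar\pi\in\{\pm1\}^Q$ as follows. For $g\notin U$, consider the extensions of $\pi$ in $\mathcal A(U\cup\{g\})$. If there is one, use its value at $g$. If there are two, use the head of the edge joining them. If there is none, use $+1$.

6. Starting from $\bar\pi$, delete all members of an unsupported list for as long as one remains. Call the resulting admissible set $S_\pi$. By linear programming, find $w_\pi\in\mathbb R^d$ such that $\sigma\langle w_\pi,x_i\rangle\ge1$ for all $(g,\sigma)\in S_\pi$ and $i\in G_g$.

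7. The *candidates* are the vectors $w_\pi$ and the zero vector. For each label $j$, output the halfspace of a candidate that contradicts the fewest observations of $j$ in the last batch.

The algorithm stops with an arbitrary output if a step cannot be carried out, or if an enumerated class exceeds $(T+2)^k$ elements.

## 4 Generalization Error Bounds

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $k\ge1$ and $\epsilon\in(0,1/2)$, and suppose that*
$$n\ \ge\ C\,\frac{d+kL/s}{\epsilon}\,\log\frac k\epsilon,\qquad s\ \ge\ (k/\epsilon)^{Ck^3}\log n .$$
*On every rank-$k$ problem, the algorithm of Section 3, run with a small constant multiple of $\epsilon$, outputs $L$ halfspaces with $\mathbb E\,\mathcal L(\hat f)\le\epsilon$. Its running time is polynomial in $L$ and the input length, with an exponent independent of $k$ and $\epsilon$.*

The proof is in Appendix A. The sample size does not involve the margin, the norm of $Z$, the bit length of the features or any property of $\mathcal D$. The output contains only $(k/\epsilon)^{O(k)}$ distinct halfspaces. A standard argument shows that the bound on $n$ is tight up to the factor $\log(k/\epsilon)$.

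**Claim 3.** *Let $2\le k\le d$ and $\epsilon\le1/8$. Any learner with expected loss at most $\epsilon$ on all rank-$k$ problems needs $n=\Omega((d+kL/s)/\epsilon)$.*

*Proof.* First put mass $8\epsilon/(d-1)$ on each of the first $d-1$ basis vectors and the rest on the last one. Let all columns of $Z$ equal one random sign vector. Unseen basis vectors cause expected loss at least $4\epsilon\big(1-\frac{8\epsilon n}{d-1}\big)$.

Next use the same distribution with $k$ in place of $d$. Fill the first $k$ rows of $Z$ with independent signs and the others with zeros. Unseen pairs of a basis vector and a label cause expected loss at least $4\epsilon\big(1-\frac{8\epsilon ns}{(k-1)L}\big)$. Both quantities must be at most $\epsilon$. ∎

We now turn to the condition on $s$. Call a point together with its $s$ observations an *example*. We use two standard models of computation.

- A *statistical query* algorithm accesses the problem through the oracle $\mathrm{VSTAT}(n)$ [10]. Given a $[0,1]$-valued function of one example with mean $p$, the oracle may return any value within $\max\{1/n,\sqrt{p(1-p)/n}\}$ of $p$.
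- A statistic of $n$ examples has *degree* at most $D$ if it is a sum of square-integrable functions, each depending on at most $D$ examples. This includes all polynomials of degree $D$.

**Theorem 4.** *For every $\delta\in(0,1/6)$ there is $c>0$ such that the following holds for all large $d$, all $L$ and all $1\le s\le c\log d$. There is a distribution over noiseless rank-five problems such that, whenever*
$$n\le d^{1/6-\delta}\min\{d,L\},$$

*(a) for every algorithm making at most $2^{d^c}$ queries, there is a $\mathrm{VSTAT}(n)$ oracle under which its predictor, of any form, has loss at least $1/2-o(1)$ with probability $1-o(1)$;*

*(b) every statistic $S$ of degree at most $d^c$ satisfies $|\mathbb ES-\mathbb E_0S|\le o(1)\sqrt{\operatorname{Var}_0S}$. Here the subscript $0$ refers to a null model in which the observed values are unbiased and independent of the features and label indices.*

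The proof is in Appendix B. To compare the theorems, fix $k\ge5$ and $\epsilon\le1/8$, and let $L=d$. The number of points required is as follows.

| Labels per point | Unlimited computation | Efficient computation |
|---|---|---|
| $1\le s\le c\log d$ | $\Theta(d)$ | more than $d^{7/6-\delta}$, in the models of Theorem 4 |
| $s\ge C_{k,\epsilon}\log d$ | $\Theta(d)$ | $\Theta(d)$, in polynomial time |

Theorem 4 is unconditional within its two models, but it is only evidence about general polynomial time algorithms. Theorem 2 is a statement about ordinary computation, and we do not claim that its algorithm fits either model.

## 5 Conclusion

In this paper we studied when low rank can be exploited efficiently in multi-label classification with missing labels. For fixed rank and accuracy, logarithmically many labels per point allow statistically optimal learning in polynomial time, with no margin or distributional assumption. Below a logarithmic number, a polynomial gap appears for statistical queries and low-degree tests.

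The factor $(k/\epsilon)^{O(k^3)}$ makes our algorithm a theoretical one, and we do not know whether it can be made polynomial in $k/\epsilon$. The exact size of the gap below the threshold is also open.

## Appendix A: Analyzing the Algorithm

We prove that the algorithm run with parameter $\epsilon$ has expected loss $O(\epsilon)$. Rescaling $\epsilon$ then gives Theorem 2. For any prescribed absolute constant $C_1$, taking $C$ large in the theorem ensures
$$nb\ge L,\qquad b\ge\beta^{-C_1k}\log n. \tag{1}$$
The proof has four steps:

1. Every group has small diameter, and few points are left out.
2. Admissible sets are separable, and frequent sign patterns are supported.
3. Most labels are close to a candidate on the training points.
4. The selected candidates generalize.

We condition on $x_1,\dots,x_n$ until the end of Step 4.

### A.1 Step 1: Bounding the Diameter of the Groups

Let $\rho(i,i')=\Pr_j[F_{ij}\ne F_{i'j}]$. This equals $(1-K_{ii'})/2$, where $K=FF^\top/L$.

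**Lemma 5.** *With probability at least $1-3r$, every group has $\rho$-diameter at most $14r$, and at most $rn$ points are ungrouped.*

*Proof.* Let $c^{(t)}_j$ be $2L/(nb)$ times the number of observations of label $j$ in batch $t$. That number is binomial with mean $nb/L\ge1$. Hence
$$\sum_i|F^{(t)}_{ij}|\le nc^{(t)}_j,\qquad \mathbb E\,(c^{(t)}_j)^2\le8. \tag{2}$$

*Distances are accurate on average.* Write $\|A\|_\square=\max_{z,z'\in\{\pm1\}^n}z^\top Az'$. Let $B\in\mathbb R^{n\times L}$ be a fixed matrix whose $j$th column has $\ell_1$ norm at most $nc_j$. Then $z^\top F^{(t)}B^\top z'/L$ is a sum of $nb$ independent terms $z_i\tilde y(B^\top z')_j/b$, each of magnitude at most $2nc_j/b$. Symmetrization and the maximal inequality for $4^n$ Rademacher sums give
$$\mathbb E\,\|(F^{(t)}-F)B^\top/L\|_\square\le2\sqrt{2n\ln4}\,\sqrt{nb\cdot4n^2\,\mathbb E_jc_j^2/b^2}\le Cn^2\sqrt{\mathbb E_jc_j^2/b}.$$
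Apply this to both terms of
$$\hat K-K=(F^{(1)}-F)F^{(2)\top}/L+F(F^{(2)}-F)^\top/L,$$
conditioning on $F^{(2)}$ in the first. By (2), $\mathbb E\|\hat K-K\|_\square\le Cn^2/\sqrt b$.

Both $K$ and $\tilde K$ are Gram matrices of unit vectors. Grothendieck's inequality bounds $|\langle A,M\rangle|$ by $2\|A\|_\square$ for every such matrix $M$. Together with the projection property, this gives
$$\|\tilde K-K\|_F^2\le\langle\hat K-K,\tilde K-K\rangle\le4\|\hat K-K\|_\square .$$
By (1) and Markov's inequality, with probability at least $1-r$,
$$\sum_{a,i}(\tilde\rho(a,i)-\rho(a,i))^2\le r^3\beta^2n^2/2. \tag{3}$$
The slack in (1) allows the projection to be computed only to accuracy $1/b$.

*Distances to the sets $N_a$ are accurate for every point.* For a center $a$, let $\Delta(i,a)$ be the average of $\rho(i,i')$ over $i'\in N_a$. We compare $1-2\hat\Delta(i,a)$ with $1-2\Delta(i,a)$ in three stages.

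- The quantity $\mathbb E_jF_{ij}v_a(j)$ is an average of $b|N_a|$ independent variables in $[-2,2]$, and has mean $1-2\Delta(i,a)$.
- By (2), with probability at least $1-r$ we have $\mathbb E_j(c_j^{(3)})^2\le8/r$. Since $|v_a(j)|\le2c^{(3)}_j/\beta$, every center then satisfies $\mathbb E_j|v_a(j)-\bar v_a(j)|\le\mathbb E_jv_a(j)^2\cdot(\beta r)^2/64\le r/2$.
- Given the first three batches, $1-2\hat\Delta(i,a)$ is an average of $b$ independent variables bounded by $128/(\beta r)^2$, and has mean $\mathbb E_jF_{ij}\bar v_a(j)$.

Apply Hoeffding's inequality with deviation $r/2$ in the first stage and $r$ in the third, and take a union bound over the at most $n^2$ pairs. By (1), this fails with probability at most $r$. Outside the failure events,
$$|\hat\Delta(i,a)-\Delta(i,a)|\le r\quad\text{for all points $i$ and centers $a$}. \tag{4}$$
This union bound is the only place where we need the factor $\log n$. By (4), members of $O_a$ have $\Delta(i,a)\le7r$. The triangle inequality then bounds the diameter of $O_a$ by $14r$.

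*Few points are left out.* The rows of $F$ are sign patterns of homogeneous halfspaces on $h_1,\dots,h_L$, so they have VC dimension at most $k$. By Haussler's theorem [12], any set of rows with pairwise distances at least $t$ has at most $e(k+1)(2e/t)^k$ elements. Taking $t=r/2$, we can partition $[n]$ into at most $r^{-2k}$ parts of diameter at most $r$.

Let $P$ be a part with $|P|\ge\beta n$. By (3), some $a\in P$ has $|\tilde\rho(a,i)-\rho(a,i)|>r$ for at most $r\beta n/2$ points $i$. All other points of $P$ lie in $N_a$, so $a$ is a center. Moreover, all but an $r$ fraction of $N_a$ lies within distance $3r$ of $a$. Thus $\Delta(i,a)\le5r$ for $i\in P$, and (4) gives $P\subseteq O_a$.

When the grouping stops, every part therefore contains fewer than $\beta n$ ungrouped points. Their total is at most $r^{-2k}\beta n=rn$. ∎

### A.2 Step 2: Estimating the Frequencies of Sign Patterns

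From now on we condition on groups that satisfy Lemma 5.

**Lemma 6.** *With probability at least $1-r$, every list and every choice of points $i_t\in G_{g_t}$ satisfy*
$$\big|\hat\varphi-\Pr_j[F_{i_tj}=\sigma_t\text{ for all }t]\big|\le\tau .$$

*Proof.* Let $e_t(j)\in[0,1]$ be the fraction of $i\in G_{g_t}$ with $F_{ij}=\sigma_t$, and let $\varphi=\mathbb E_j\prod_te_t(j)$. The functions $\hat e_t$ are independent and have means $e_t$. Since $b|G_{g_t}|\ge\beta L$, we have $\mathbb E\hat e_t(j)^2\le1+9/(4\beta)\le4/\beta$. Write
$$\hat\varphi-\varphi=\sum_{t=0}^k\mathbb E_j\Big[(\hat e_t(j)-e_t(j))\prod_{t'<t}\hat e_{t'}(j)\prod_{t'>t}e_{t'}(j)\Big].$$
Given the earlier batches, term $t$ is a centered average of at least $b$ independent variables. Each has second moment at most $\frac94\mathbb E_j\prod_{t'<t}\hat e_{t'}(j)^2$. It follows that
$$\mathbb E(\hat\varphi-\varphi)^2\le3(k+1)^2(4/\beta)^k/b .$$
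There are at most $(2/\beta)^{k+1}$ lists. By Chebyshev's inequality and (1), with probability at least $1-r$ all of them have $|\hat\varphi-\varphi|\le r$.

Finally, $\varphi$ is the average of the probability in the lemma over all choices of $i_0,\dots,i_k$. By Lemma 5, two choices give probabilities within $14(k+1)r$ of each other. ∎

Condition on this event too. Choose a representative $a_g\in G_g$ for each group, and write $f_j(g)=F_{a_gj}$. Say that label $j$ *realizes* a list if $f_j(g_t)=\sigma_t$ for all $t$. Lemma 6 has two consequences.

**(P1)** The signed points of an admissible set satisfy the hypothesis of Claim 1. Hence all the linear programs are feasible. Also, each member of $\mathcal A(V)$ is a strict sign pattern of a homogeneous halfspace on the vectors $W^\top x_{a_g}\in\mathbb R^k$, $g\in V$. So $\mathcal A(V)$ has VC dimension at most $k$, and by Sauer's lemma it has at most $(|V|+1)^k$ elements.

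**(P2)** An unsupported list is realized by at most a $2\tau$ fraction of the labels.

### A.3 Step 3: Covering the Labels by Candidates

Let $\pi_j$ be the restriction of $f_j$ to $U$. If $\pi_j$ is admissible, let $\mathrm{err}_j$ be the fraction of groups on which $\bar\pi_j$ and $f_j$ differ. Otherwise let $\mathrm{err}_j=1$. We first show that, in expectation over $U$,
$$\mathbb E\,\mathbb E_j\,\mathrm{err}_j\le2\tau(2T+2)^{k+1}+\frac k{T+1}\le\frac{2\epsilon}{(k+1)^2}. \tag{5}$$

Draw a uniform test group as a $(T+1)$st sample, and let $V$ be the set of all $T+1$ samples. By (P2), the restriction $f_j|_V$ is inadmissible for at most a $2\tau(2T+2)^{k+1}$ fraction of the labels.

For any other label, consider predicting each sample from the remaining $T$. A mistake requires that the sample is not repeated and that an edge leaves $f_j|_V$ in its coordinate. So at most $k$ of the $T+1$ predictions are wrong. Exchangeability gives the first inequality in (5). The second follows from the choice of $T$, $r$ and $\tau$.

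Next we bound the number of deletions. For $\pi\in\mathcal A(U)$, let $B_\pi=\{j:\pi_j=\pi\}$. The sets $B_\pi$ of size at most $4\tau L$ together contain at most a $4\tau(T+1)^k\le\epsilon$ fraction of the labels.

Suppose that $|B_\pi|>4\tau L$. Call a group $g$ *weak* if more than a $1/(2k+2)$ fraction of the labels in $B_\pi$ have $f_j(g)\ne\bar\pi(g)$. By Markov's inequality, the fraction of weak groups is at most $(2k+2)\,\mathbb E_{j\in B_\pi}\mathrm{err}_j$.

A list from $\bar\pi$ with no weak group is realized by at least half of $B_\pi$, so it is supported by (P2). Each deletion therefore removes at least one weak group, and at most $k+1$ groups in all. The fraction of deleted groups is thus at most
$$2(k+1)^2\,\mathbb E_{j\in B_\pi}\mathrm{err}_j. \tag{6}$$

Let $D(w,j)$ be the fraction of training points with $\operatorname{sign}\langle w,x_i\rangle\ne F_{ij}$. For $j\in B_\pi$, the candidate $w_\pi$ can be wrong on point $i$ only in the following cases:

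- The point is ungrouped.
- Its group $g$ was deleted.
- Its group has $\bar\pi(g)\ne f_j(g)$.
- The point has $F_{ij}\ne F_{a_gj}$.

By Lemma 5, the first and last cases contribute at most $15r$ on average over $j$. Adding the labels with inadmissible $\pi_j$ or small $B_{\pi_j}$, and using (5) and (6), we obtain
$$\mathbb E\,\mathbb E_j\min_{w\text{ candidate}}D(w,j)\le15r+\epsilon+\big(1+2(k+1)^2\big)\frac{2\epsilon}{(k+1)^2}=O(\epsilon). \tag{7}$$

### A.4 Step 4: Selection and Generalization

Fix the candidates and a label $j$. Let $m\ge ns/(2L)$ be the expected number of observations of $j$ in the last batch. For a candidate $w$, let $X_w$ be the number of these observations that $w$ contradicts, minus the number that were flipped. The algorithm minimizes $X_w$.

The variable $X_w$ is a sum of independent terms in $\{-1,0,1\}$. It has mean $(1-2\zeta)mD(w,j)$ and variance at most $mD(w,j)$. By Bernstein's inequality,
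$$\Pr\big[|X_w-\mathbb EX_w|>m(D(w,j)+\epsilon)/4\big]\le2e^{-m\epsilon/C}.$$
There are at most $(T+1)^k+1$ candidates, and $m\epsilon$ is a large multiple of $k\log(k/\epsilon)$. So with probability at least $1-\epsilon$ no candidate has such a deviation. In that case the selected vector $\hat w_j$ satisfies
$$D(\hat w_j,j)\le5\min_wD(w,j)+2\epsilon .$$
With (7) and the failure probabilities of Lemmas 5 and 6, this gives $\mathbb E\,\mathbb E_jD(\hat w_j,j)=O(\epsilon)$.

We now remove the conditioning on the points. The sets on which two homogeneous halfspaces disagree have VC dimension $O(d)$. By the relative VC inequality [4, Section 5.1], if $n\ge Cd\log(1/\epsilon)/\epsilon$, then with probability at least $1-\epsilon$ every such set has $\mathcal D$-mass at most twice its empirical mass plus $\epsilon$. This event covers all labels at once. Hence $\mathbb E\,\mathcal L(\hat f)=O(\epsilon)$.

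For the running time, (1) shows that the number of lists, the sizes of the enumerated classes and the number of linear programs are all at most $s$. The remaining work is one semidefinite projection and polynomially many flow computations and averages. This proves Theorem 2. ∎

## Appendix B: Lower Bounds for Few Labels per Point

In this section we prove Theorem 4. We build a problem in which all labels agree on most points. On the remaining points the labels are divided, in such a way that they cancel the first moment of the features for every observable pattern. Set
$$\kappa=\delta/10,\qquad R=d^{1/6-\kappa},\qquad \eta=d^{\kappa}/R,\qquad q=2\lfloor d^\kappa/2\rfloor .$$
We choose $c\le\kappa/2$ so small that $C_0^s\le d^{\kappa/2}$, for an absolute constant $C_0\ge5$ fixed below.

### B.1 The Construction

For an angle $\theta$ let
$$v(\theta)=(6,\cos\theta,\sin\theta,\cos2\theta,\sin2\theta).$$
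We define two distributions for a latent vector $u=(u_0,\dots,u_4)$.

**Unanimous points.** Let $\xi\in\mathbb R^5$ have independent coordinates, each uniform on $[-2,-1]\cup[1,2]$. Independently, let $\lambda\in\{1/R,R\}$ satisfy $\mathbb E\lambda^2=3/7$, so that $\Pr[\lambda=R]\le R^{-2}$. Put $u=\lambda\xi$.

Since $6>4\sqrt2$, the sign of $\langle u,v(\theta)\rangle$ is $\operatorname{sign}u_0$ for every $\theta$. The law of $u$ is symmetric, has density at most $R^5$, and satisfies
$$\mathbb Euu^\top=I,\qquad \alpha:=\mathbb E|u_0|\le3/R,\qquad \mathbb E(1+\|u\|)^3\le CR,\qquad\|u\|\le5R .$$

**Divided points.** Draw independently and uniformly an angle $\phi$ and numbers $p\in[0.45,0.55]$, $a_0\in[1,1.1]$ and $a_2\in[-0.1,0.1]$. Given these, draw $t\in[-0.2,0.2]$ with density $\frac52(1+5t\psi(p))$. The function $\psi$, with $|\psi|\le1$, is chosen in Lemma 7. Put $a_1=2a_0\cos\pi p+2t$, and define $u$ by the identity
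$$\langle u,v(\theta)\rangle=\big(\cos(\theta-\phi)-\cos\pi p\big)\big(a_0+a_1\cos(\theta-\phi)+a_2\sin(\theta-\phi)\big).$$

Since $|a_1|\le0.75$, the second factor is positive. The product is therefore positive exactly on an arc centered at $\phi$ that covers a fraction $p$ of the circle.

The constant Fourier coefficient of the product is $6u_0=a_1/2-a_0\cos\pi p=t$. Its other coefficients average to zero over $\phi$. As $\mathbb E[t\mid p]=\psi(p)/15$, we get
$$\mathbb E[u\mid p]=\frac{\psi(p)}{90}\,e_0,\qquad e_0=(1,0,0,0,0). \tag{8}$$

Divided points satisfy $\|u\|\le C$ and have density at most $C$. To check the latter, note that the map $(\phi,p,a_0,a_1,a_2)\mapsto u$ is injective, because the arc determines $\phi$ and $p$. Its differential is also injective. Indeed, a tangent vector in the kernel must keep the two simple roots $\phi\pm\pi p$ fixed, so it fixes the first factor and hence the second. By compactness, the Jacobian is bounded away from zero.

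**The problem.** Let $\mu$ be the mixture with weight $1-\eta$ on unanimous points and weight $\eta$ on divided points. Draw a uniformly random $W\in\mathbb R^{d\times5}$ with orthonormal columns, and independent uniform angles $\theta_1,\dots,\theta_L$. Write $\omega=(W,\theta)$. The label vectors are $h_j=v(\theta_j)$. The features are
$$x=Wu+(I-WW^\top)g,\qquad u\sim\mu,\quad g\sim N(0,I_d)\ \text{ independent}.$$
This is a noiseless rank-five problem. An example is a triple $(x,J,y)$ with $J\in[L]^s$ and $y\in\{\pm1\}^s$.

### B.2 Matching the Moments

For $\vartheta=(\vartheta_1,\dots,\vartheta_s)$, let $\mathbf 1_{y,\vartheta}(u)$ indicate that $\operatorname{sign}\langle u,v(\vartheta_l)\rangle=y_l$ for all $l$. Define the following functions of $\vartheta$:
$$m^0_y=\mathbb E_\mu\mathbf 1_{y,\vartheta},\qquad m^1_y=\mathbb E_\mu[u\,\mathbf 1_{y,\vartheta}],$$
$$m^2_y=\mathbb E_\mu[(uu^\top-I)\mathbf 1_{y,\vartheta}],\qquad m^3_y=\mathbb E_\mu[(1+\|u\|)^3\mathbf 1_{y,\vartheta}].$$
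Let $\nu(y)=\mathbb E_\vartheta m^0_y$, where the angles are independent and uniform.

In the *null model*, $x\sim N(0,I_d)$, $J$ is uniform and $y\sim\nu$, all independently. Each coordinate of $y$ is unbiased because $\mathbb Ep=1/2$. We have $\nu(y)\ge0.45^s\eta$ for all $y$, and $\nu(y)\ge1/4$ for the two constant patterns.

**Lemma 7.** *There is a function $\psi$ with $|\psi|\le1$ for which the following hold for every $y$.*

*(i) The conditional mean of $m^0_y$ given any one angle is $\nu(y)$.*

*(ii) $\mathbb E_\vartheta m^1_y=0$.*

*(iii) For every $\vartheta$, the quantities $|m^0_y-\nu(y)|$, $\|m^1_y\|$ and $\|m^2_y\|$ are at most $C\eta$. Also, $m^3_y\le CR$ if $y$ is constant, and $m^3_y\le C\eta$ otherwise.*

*Proof.* For (i), unanimous points do not depend on the angles. For divided points, the law of the arc is invariant under rotation, so conditioning on one angle has no effect.

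For (ii), let $y$ have $l$ positive entries, and put $g_y(p)=p^l(1-p)^{s-l}$. By (8),
$$\mathbb E_\vartheta m^1_y=\Big(\frac{(1-\eta)\alpha}2\big(g_y(1)-g_y(0)\big)+\frac\eta{90}\,\mathbb E_p[\psi(p)g_y(p)]\Big)e_0 .$$
Let $\ell_0,\ell_1,\dots$ be the orthonormal Legendre polynomials for the uniform law on $[0.45,0.55]$, and set
$$\psi=-\frac{45(1-\eta)\alpha}{\eta}\sum_{i=0}^s\big(\ell_i(1)-\ell_i(0)\big)\ell_i .$$
Expanding $g_y$ in this basis shows that the two terms cancel. On $[0,1]$ we have $|\ell_i|\le\sqrt{2i+1}\,20^i$. Hence $|\psi|\le C_0^s\alpha/\eta\le3d^{-\kappa/2}\le1$ for a suitable absolute constant $C_0$ and large $d$. The exponential cost of this extrapolation is the source of the logarithmic threshold.

For (iii), divided points contribute $O(\eta)$ to each quantity. Unanimous points contribute only to the constant patterns. They contribute nothing to $m^0_y-\nu(y)$, and nothing to $m^2_y$ by symmetry and $\mathbb Euu^\top=I$. They contribute at most $\alpha\le\eta$ to $\|m^1_y\|$, and at most $CR$ to $m^3_y$. ∎

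### B.3 Bounding the Correlation of Two Problems

We write $\|X\|_q=(\mathbb E|X|^q)^{1/q}$ for a random variable $X$.

**Lemma 8.** *Let $X_1,\dots,X_L$ be independent and identically distributed, let $|h|\le1$, and let $V=\mathbb E_Jh(X_{j_1},\dots,X_{j_s})$. Suppose that $h$ has mean zero on independent arguments. Then $\|V\|_q\le(2eqs^2/L)^{1/2}$. If its conditional mean given any one argument is also zero, then $\|V\|_q\le eqs^2/L$.*

*Proof.* Let $l=1$ in the first case and $l=2$ in the second. As $q$ is even, we may expand $\mathbb E|V|^q$ over $q$ independent uniform tuples $J$. Call one of the $qs$ positions *shared* if its index also occurs at another position.

If some tuple has fewer than $l$ shared positions, integrating out its other arguments makes the term vanish. Otherwise at least $m=lq/2$ positions repeat an earlier index. This has probability at most
$$\binom{qs}{m}\Big(\frac{qs}L\Big)^m\le\Big(\frac{2eqs^2}{lL}\Big)^{lq/2}.$$
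Taking $q$th roots gives both bounds. ∎

Let $A$ be the density of $\mu$ with respect to $N(0,I_5)$. The likelihood ratio of one example with respect to the null model is
$$\Lambda_\omega(x,J,y)=A(W^\top x)\,\mathbf 1_{y,\theta_J}(W^\top x)/\nu(y).$$
The bounds on the support, the density and $\nu$ give $\Lambda_\omega\le e^{CR^2}$. For independent problems $\omega,\omega'$, let $\chi=\mathbb E_0[\Lambda_\omega\Lambda_{\omega'}]-1$.

**Lemma 9.** *For large $d$ we have $\|\chi\|_q\le\gamma:=d^{-1/6+\delta/2}/\min\{d,L\}$.*

*Proof.* Let $P=W^\top W'$, and let $\varrho$ be its spectral norm. Each entry of $P$ is distributed as a coordinate of a random unit vector. Therefore
$$\Pr[\varrho>t]\le50e^{-dt^2/50},\qquad\|\varrho\|_m\le C\sqrt{m/d}\quad(m\ge1).$$

First consider the event $\varrho>1/(36R^2)$. Its probability is at most $50\exp(-R^2d^{6\kappa}/C)$, since $d/R^4=R^2d^{6\kappa}$. As $|\chi|\le e^{CR^2}$ and $q\le d^\kappa$, this event contributes at most $e^{-R^2}$ to $\|\chi\|_q$.

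Now suppose that $\varrho\le1/(36R^2)$. Under the null model, $(W^\top x,W'^\top x)$ is Gaussian with covariance $I+N$, where $N=\begin{pmatrix}0&P\\P^\top&0\end{pmatrix}$. Let $M_P$ be its density with respect to $N(0,I_{10})$. Then
$$1+\chi=\mathbb E_J\sum_y\frac1{\nu(y)}\,\mathbb E_{u,u'\sim\mu}\big[M_P(u,u')\,\mathbf 1_{y,\theta_J}(u)\,\mathbf 1_{y,\theta'_J}(u')\big], \tag{9}$$
where $u$ and $u'$ are independent. With $w=(u,u')$, we have
$$\log M_P=-\tfrac12\log\det(I+N)-\tfrac12w^\top\big((I+N)^{-1}-I\big)w .$$
On the support of $\mu$, the number $z=\varrho(1+\|u\|)(1+\|u'\|)$ is at most 1. Expanding in $N$ gives
$$\log M_P=u^\top Pu'+\tfrac12\big(\|P\|_F^2-\|P^\top u\|^2-\|Pu'\|^2\big)+O(z^3),$$
and hence
$$M_P=1+u^\top Pu'+\tfrac12\big\langle uu^\top-I,\;P(u'u'^\top-I)P^\top\big\rangle+O(z^3).$$

Substitute this into (9). Put $\bar\eta=5^s\eta\le d^{-1/6+3\kappa}$, so that $\sum_y\eta^2/\nu(y)\le\bar\eta$. Using Lemma 7(iii) and $\sum_ym^0_y=1$, we get
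$$\chi=V_0+\langle V_1,P\rangle+O(\bar\eta\varrho^2+R^2\varrho^3),$$
where
$$V_0=\mathbb E_J\sum_y\frac{(m^0_y(\theta_J)-\nu(y))(m^0_y(\theta'_J)-\nu(y))}{\nu(y)},\qquad V_1=\mathbb E_J\sum_y\frac{m^1_y(\theta_J)\,m^1_y(\theta'_J)^\top}{\nu(y)} .$$

Apply Lemma 8 with $X_j=(\theta_j,\theta'_j)$. Both kernels are bounded by $C\bar\eta$. By Lemma 7(i), the kernel of $V_0$ has conditional mean zero given any one argument. By Lemma 7(ii), each entry of the kernel of $V_1$ has mean zero. Since $V_1$ is independent of $P$,
$$\|\chi\|_q\le C\bar\eta q\Big(\frac{s^2}L+\frac s{\sqrt{dL}}+\frac1d\Big)+CR^2\Big(\frac qd\Big)^{3/2}+e^{-R^2}.$$
The first term is at most $Cs^2d^{-1/6+4\kappa}/\min\{d,L\}$, and the other two are $O(d^{-7/6})$. As $\delta/2=5\kappa$, the lemma follows. ∎

### B.4 Proof of Theorem 4

The hypothesis on $n$ gives $n\gamma\le d^{-\delta/2}$.

**Statistical queries.** Fix a query $\Phi$. Let $p_0$ be its mean under the null model and $p_\omega$ its mean under problem $\omega$. By the Cauchy–Schwarz inequality on $q$ independent null examples,
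$$\mathbb E_\omega(p_\omega-p_0)^q=\big\langle\mathbb E_\omega(\Lambda_\omega-1)^{\otimes q},(\Phi-p_0)^{\otimes q}\big\rangle\le(\mathbb E\chi^q)^{1/2}(\operatorname{Var}_0\Phi)^{q/2}\le\big(\gamma p_0(1-p_0)\big)^{q/2}.$$
So, except with probability $2^{-q}$,
$$(p_\omega-p_0)^2\le4\gamma\,p_0(1-p_0). \tag{10}$$
For large $d$, the right side is at most $\big(p_\omega(1-p_\omega)+|p_\omega-p_0|\big)/(2n)$. Thus (10) implies that $p_0$ is a valid answer of $\mathrm{VSTAT}(n)$.

Let the oracle answer $p_0$ whenever this is valid, and $p_\omega$ otherwise. Fix the random bits of the algorithm, and consider its run on the null answers. The queries of this run and its output $\hat f$ do not depend on $\omega$. Append the query $\mathbf 1[\hat f_{j_1}(x)\ne y_1]$, which has $p_0=1/2$ and $p_\omega=\mathcal L(\hat f)$.

With probability at least $1-(2^{d^c}+1)2^{-q}=1-o(1)$, all these queries satisfy (10). The actual run then coincides with the null run, and $\mathcal L(\hat f)\ge1/2-\sqrt\gamma$. This proves (a).

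**Low-degree tests.** The likelihood ratio of $n$ examples $E_1,\dots,E_n$ is
$$\mathbb E_\omega\prod_{i=1}^n\Lambda_\omega(E_i)=\sum_{B\subseteq[n]}\mathbb E_\omega\prod_{i\in B}\big(\Lambda_\omega(E_i)-1\big).$$
Under the null model the terms are orthogonal, and the term indexed by $B$ has squared norm $\mathbb E\chi^{|B|}$. Terms with $|B|>D$ are orthogonal to every statistic of degree at most $D$. For $D\le d^c\le q$, the Cauchy–Schwarz inequality and Lemma 9 give
$$|\mathbb ES-\mathbb E_0S|^2\le\operatorname{Var}_0S\cdot\sum_{m=1}^D\binom nm\mathbb E\chi^m\le\operatorname{Var}_0S\cdot\sum_{m\ge1}(n\gamma)^m=o(1)\operatorname{Var}_0S .$$
This proves (b). ∎
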